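# The Gain Boundary of Spectralization: Classifying Spectral Encodings of Substructure Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectralization enriches a rooted graph invariant (RGI) by recording its responses to higher-order spectral filters. When this increases expressive power was left open. We answer the question for substructure counts, in a stronger form that compares a spectralized count with any finite collection of others. There are exactly two cases. If the count is linearly dependent on the collection over the field of rational filters, it can be recovered by local post-processing. Otherwise it separates graphs that the collection cannot, even when Weisfeiler–Leman (WL) refinement is also given all eigenspace projections and all information within any fixed radius. The classification holds for every order $k\ge2$ and for the adjacency, Laplacian and normalized Laplacian operators. It follows that every connected template gains from Spectralization and that no finite encoding scheme is universal. For the first two operators, redundancy is decided by a rank computation. The proof constructs graphs in which the responses of prescribed signals cancel at all frequencies.

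## 1 Introduction

Spectral invariant graph neural networks (GNNs) describe a node pair through the entries of the eigenspace projections. They capture long-range structure and subsume the usual distance encodings (Zhang et al., 2024b; Black et al., 2024). Substructure counts supply complementary information about the patterns near a node tuple (Barceló et al., 2021; Bao et al., 2025).

Anonymous (2027) combine the two through *Spectralization*, which applies spectral filters to an arbitrary RGI. They prove a strict gain for atomic types. By computation on explicit graph pairs, they also prove one for three distances and for connected two-rooted templates with at most five vertices, using the adjacency operator. Their Appendix A asks for the boundary between the RGIs that gain and those that do not. Since models use many encodings together, there is a broader question behind this one: *given the spectralized signals that a model already has, which further signals add expressive power?*

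**Our contributions.** We reduce this question to linear algebra for all substructure counts. Theorem 4.3 shows that a spectralized count is redundant, up to local post-processing, exactly when its connected part is a combination of the existing signals with rational functions as filter coefficients. Signals filtered by a different graph operator never help.

Theorem 4.4 then gives the gain boundary: a spectralized count escapes all raw local encodings exactly when it has a connected term. Corollary 4.5 shows that Spec 1-WL is strictly stronger than spectral invariant 1-WL for both Laplacians, which answers a second question of Anonymous (2027). Finally, Section 5 turns the classification into a finite test for selecting encodings.

## 2 Related Works

The closest work is Anonymous (2027), which builds on the higher-order filters of Wang et al. (2026). Zhang et al. (2024b) and Gai et al. (2025) analyze eigenspace projections, which correspond to the identity signal, and Flora et al. (2026) compare their truncations. Barceló et al. (2021) give conditions under which an additional raw count strengthens message passing. Exact comparisons usually rely on homomorphism expressivity (Roberson, 2022; Zhang et al., 2024a). We need a different method, because linear combinations of counts and Laplacian filters mix different templates.

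Our graphs use the parity construction of Cai et al. (1992) and Fürer (2001). Cospectrality follows from a reflection in the manner of Godsil & McKay (1982). The idea of attaching paths to a gadget and studying its transmission comes from scattering on graphs (Childs, 2009). The new step is to realize arbitrary polynomial combinations of gadget responses by simple graphs, and to show that these responses satisfy only the relations already satisfied by the signals.

## 3 Preliminaries

**Notations.** Graphs are finite, simple and nonempty. The standard operators are $A$, $L=D-A$ and $\widetilde L=I-D^{-1/2}AD^{-1/2}$, with $0^{-1/2}:=0$. We fix an order $k\ge2$ and variables $z=(z_1,\dots,z_k)$.

**Spectralization.** A $k$-RGI is an isomorphism-invariant function of a graph $G$ and a tuple $\boldsymbol v\in V(G)^k$. It is *local* if, for some $R$, it depends only on the rooted subgraph induced within distance $R$ of $\boldsymbol v$. For a real-valued RGI $\Phi$, put
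$$\langle\Phi_G;f_1,\dots,f_k\rangle=\sum_{\boldsymbol v}\Phi(G,\boldsymbol v)\prod_i f_i(v_i).$$
For a polynomial $p(z)$, the RGI $p(T)\Phi$ is obtained by letting $z_i$ act as $T_G$ on coordinate $i$. The spectralization $\mathrm{Spec}^T_\Phi(G,\boldsymbol v)$ records the distinct eigenvalues of $T_G$ and all values $(p(T)\Phi)(G,\boldsymbol v)$. By interpolation, continuous filters give the same information. Likewise, the eigenspace projection invariant $\mathcal P^T(G,u,v)$ is equivalent to the eigenvalues together with $(T_G^a(u,v))_{a\ge0}$.

**Substructure Counts.** A *template* is a graph $F$ with roots $r_1,\dots,r_k$, possibly repeated, such that every component contains a root. Let $\Phi_F(G,\boldsymbol v)$ count the homomorphisms $F\to G$ that send each $r_i$ to $v_i$. A *count* is a finite rational combination $\Phi=\sum_F\theta_F\Phi_F$. Counts include subgraph counts, induced subgraph counts, atomic-type indicators, and rational polynomials in these.

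The coefficients $\theta_F$ are unique. Indeed, homomorphism counts are unitriangular in injective counts, and injective counts between templates form an invertible triangular matrix (cf. Lovász, 2012). The *connected part* $\Phi^c$ keeps the terms with $F$ connected.

**GNN Expressiveness.** For a $k$-RGI $\Lambda$, the refinement $\mathrm{Aug}(\Lambda)$ colors $(k-1)$-tuples. Its initial color consists of the three spectra. Each round hashes the old color $\chi(\boldsymbol v)$ with the multiset of messages
$$\{\!\{(\chi(\boldsymbol v^{1\leftarrow w}),\dots,\chi(\boldsymbol v^{k-1\leftarrow w}),\ \mathbf{atp}(\boldsymbol v,w),\ \Lambda(G,\boldsymbol v,w)):w\in V(G)\}\!\}.$$
Here $\boldsymbol v^{i\leftarrow w}$ replaces entry $i$ by $w$, and $\mathbf{atp}$ records equalities and adjacencies. Graphs are compared by their color multisets, and $\preceq,\prec$ compare distinguishing power. An RGI *determines* another if equal values of the first, possibly in different graphs, force equal values of the second.

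All our separating pairs are cospectral for the three operators. On such pairs, $\mathrm{Aug}(\Lambda)$ with $k=2$ is the $\mathrm{Aug}_\Lambda$ 1-WL of Anonymous (2027). When $\Lambda$ is the spectralized atomic type, it has the power of their Spec $(k-1)$-FWL, whose initial color is determined by $\Lambda$. Their SI 1-WL is the node refinement with pair labels $\mathcal P^T$.

## 4 The Gain Boundary

### 4.1 Redundancy among Spectralized Counts

An *encoding scheme* $\mathcal E$ is a finite set of pairs $(T,\Psi)$, where $T$ is a standard operator and $\Psi$ is a count of order $k$. Let $\mathrm{Spec}_{\mathcal E}$ collect the RGIs $\mathrm{Spec}^T_\Psi$. Let $\mathcal E_T$ consist of the counts paired with $T$, under all permutations of their arguments.

We compare a new signal with a strengthened version of $\mathcal E$.

**Definition 4.1.** Let $U$ be the set of vertices within distance $R$ of $\boldsymbol v$. The *local closure* $\mathrm{Loc}_R(\mathcal E)(G,\boldsymbol v)$ is the isomorphism type of $(G[U],\boldsymbol v)$ with the following labels on tuples from $U$, all computed in $G$:

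1. $\mathrm{Spec}_{\mathcal E}$;
2. $\mathcal P^T$, for all three operators;
3. $\mathrm{Spec}^T_{\Phi_F}$, for all three operators and all templates with fewer than $k$ roots and at most $R$ vertices.

This closure determines every local RGI of radius $R$. Through item 2, it also determines shortest-path, resistance, diffusion and biharmonic distances.

**Definition 4.2.** A count $\Phi$ is *$T$-dependent* on $\mathcal E$ if there are $q,p_\Psi\in\mathbb Q[z]$ with $q\ne0$ such that, on all graphs,
$$q(T)\Phi^c=\sum_{\Psi\in\mathcal E_T}p_\Psi(T)\Psi^c.\tag{1}$$

**Theorem 4.3.** *For every $k\ge2$, standard operator $T$, count $\Phi$ and scheme $\mathcal E$, the following are equivalent.*

*(a) $\Phi$ is $T$-dependent on $\mathcal E$.*

*(b) For some $R$, $\mathrm{Loc}_R(\mathcal E)$ determines $\mathrm{Spec}^T_\Phi$.*

*(c) For some $R$, $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)\preceq\mathrm{Aug}(\mathrm{Loc}_R(\mathcal E))$.*

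*If they fail, then for each $R$ there are two connected graphs, cospectral for all three operators, that $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)$ distinguishes in three rounds and $\mathrm{Aug}(\mathrm{Loc}_R(\mathcal E))$ never distinguishes.*

Thus any number of refinement rounds can replace a spectralized count only when a polynomial identity already recovers it tuple by tuple.

### 4.2 Gains over Raw Encodings

**Theorem 4.4.** *Let $\Phi$ be a count and $T$ a standard operator.*

*(i) If $\Phi^c\neq0$, then $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)\not\preceq\mathrm{Aug}(\Lambda)$ for every local RGI $\Lambda$. In particular, $\mathrm{Aug}(\Phi)\prec\mathrm{Aug}(\mathrm{Spec}^T_\Phi)$.*

*(ii) If $\Phi^c=0$, then $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)\preceq\mathrm{Aug}(\Lambda)$ for a finite tuple $\Lambda$ of raw counts.*

Identifying vertices and adding edges preserve connectedness. Part (i) therefore covers the homomorphism, subgraph and induced subgraph counts of every connected template, of any size.

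### 4.3 The Role of the Graph Operator

For $T=A$, Spec 1-WL and SI 1-WL are equivalent (Anonymous, 2027, Proposition 4.9). That paper leaves the two Laplacian cases open.

**Corollary 4.5.** *(i) For $T\in\{L,\widetilde L\}$, SI 1-WL $\prec$ Spec 1-WL.*

*(ii) For every $d\ge2$, each of the three versions of Spec $d$-FWL distinguishes a pair of graphs that the other two together do not.*

## 5 Selecting Structural Encodings

For $T\in\{A,L\}$, dependence can be read from the templates. Suppose that the root $r_i$ is a leaf carrying no other root. *Shortening arm $i$* deletes this leaf and moves $r_i$ to its neighbor. A connected template is a *core* if no arm can be shortened. Every core is called *proper*, except for the single vertex when $k=2$.

**Proposition 5.1.** *Let $T\in\{A,L\}$. Every count has a unique, computable expansion*
$$\Phi^c=\sum_{C\text{ proper core}}p_C(T)\Phi_C+\Pi,\qquad p_C\in\mathbb Q[z],$$
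*where $\Pi$ is a polynomial in the matrix $T$ if $k=2$, and $\Pi=0$ otherwise. Put $\sigma_T(\Phi)=(p_C)_C$. Then $\Phi$ is $T$-dependent on $\mathcal E$ if and only if $\sigma_T(\Phi)$ lies in the $\mathbb Q(z)$-span of $\{\sigma_T(\Psi):\Psi\in\mathcal E_T\}$.*

**Example 5.2.** For $k=2$, the degree matrix $D$ and the triangle signal $\Delta(u,v)=A(u,v)A^2(u,v)$ come from proper cores. Under adjacency filtering, $\Delta$ is independent of $A\Delta+D$ but dependent on $A\Delta-\Delta A$. Also $\sigma_A(A)=0$, whereas $\sigma_L(A)=\sigma_L(D)\ne0$.

We can now say exactly when Spectralization goes beyond using spectral invariants and raw features side by side.

**Corollary 5.3.** *Let $k=2$ and $T\in\{A,L\}$. There is a local $\Lambda$ with $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)\preceq\mathrm{Aug}(\mathcal P^A,\mathcal P^L,\mathcal P^{\widetilde L},\Lambda)$ if and only if $\Phi^c$ is a polynomial in the matrix $T$.*

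For natural template families, the comparison needs no local closure. Call a finite family of connected templates *closed* if it contains the single vertex and is closed under permuting roots and shortening arms. We identify it with the scheme that spectralizes its homomorphism counts using $A$.

**Corollary 5.4.** *For closed families, $\mathrm{Aug}(\mathrm{Spec}_{\mathcal F})\preceq\mathrm{Aug}(\mathrm{Spec}_{\mathcal F'})$ if and only if every core in $\mathcal F$ belongs to $\mathcal F'$. The families of all connected templates with at most $s$ vertices form a strict hierarchy in $s$. No encoding scheme subsumes all spectralized counts.*

## 6 Conclusion

Up to local post-processing, the expressive power of spectralized counts is described by one vector space over $\mathbb Q(z)$ for each graph operator. This description replaces searches for separating graphs by an algebraic criterion, and it identifies the templates that contribute new long-range information.

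## A Limitations and Discussions

We classify the spectralizations of counts. Distances are allowed as raw features of the competing model, but we do not classify their spectralizations. When $\Phi^c=0$, Theorem 4.4 compares $\mathrm{Spec}^T_\Phi$ with the raw counts of the components of its templates, which may carry more information than $\Phi$ alone. For $\widetilde L$, Theorem 4.3 holds, but we give no decision procedure for (1). All comparisons use exact arithmetic, and the separating graphs can be large.

## B Proofs for Section 4

We first construct a gadget on which the signals of $\mathcal E$ cancel and $\Phi$ does not (B.1 and B.2). We then place copies of it in a parity construction (B.3). Throughout, $r\ge\max(R,2)$ bounds the number of vertices of every template under discussion.

### B.1 Gadgets and Their Responses

Let $\Gamma=\{a\in\mathbb F_2^k:\sum_i a_i=0\}$. A *gadget* is a connected graph $M$, with $\Gamma$ acting by automorphisms, and with $2k$ *terminals* $c_{i,b}$ satisfying $a\cdot c_{i,b}=c_{i,b+a_i}$. The terminals are the free ends of disjoint pendant paths, each with at least $r$ vertices. The pair $(c_{i,0},c_{i,1})$ is *port $i$*, and its two paths form *lead $i$*.

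Whenever $M$ is used, each terminal receives one more edge. Let $T_M^\circ$ be the resulting principal submatrix of $T$, in which terminals have degree two. Define
$$e_i=\delta_{c_{i,0}}-\delta_{c_{i,1}},\qquad W_i=\operatorname{span}\{(T^\circ_M)^ne_i:n\ge0\},\qquad h_i=(z_i-T_M^\circ)^{-1}e_i.$$
Each $f\in W_i$ satisfies $f(a\cdot v)=(-1)^{a_i}f(v)$.

The gadget is *$T$-opaque* if $W_i$ vanishes at port $j$ whenever $j\ne i$. In that case $W_i\perp W_j$, and induction along the paths shows that $W_i$ vanishes on all of lead $j$. For $k\ge3$ every gadget is opaque: take $a\in\Gamma$ with $a_i=1$ and $a_j=0$.

The *response* to a count $\Psi=\Psi^c$ is the rational function
$$s_M^T(\Psi)=\langle\Psi_M;h_1,\dots,h_k\rangle.$$
Expanding at infinity shows that it is zero exactly when $\Psi_M$ vanishes on $W_1\times\dots\times W_k$. We omit the superscript when $T$ is fixed.

In a graph with an involution, a *pair* consists of two exchanged vertices. A function is *odd* if the involution negates it, and its value at a pair means its value at the first vertex. Two pairs are *joined* by two edges, either *straight* (the default) or *crossed*. A *double path* is a sequence of pairs joined straight. *Padding* a pair adds common neighbors of degree two, fixed by the involution. Odd functions vanish on these new vertices.

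**Lemma B.1.** *Let $M_1,\dots,M_s$ be $T$-opaque, and let $P_1,\dots,P_k$ be disjoint graphs with involutions. Form a gadget $M$ by joining port $i$ of each $M_\nu$ to a pair in $P_i$, where $P_i$ contains the new lead $i$ and $\Gamma$ acts on $P_i$ through $a_i$. Then $M$ is $T$-opaque and*
$$s_M=\sum_\nu\Big(\prod_i\alpha_{\nu,i}\Big)s_{M_\nu}.$$
*Here $\alpha_{\nu,i}$ is the value of $h_i^M$ at the outside neighbor of $c_{i,0}\in M_\nu$, multiplied by the matrix entry of the connecting edge.*

*Proof.* Consider the functions that are odd on $P_i$, vanish on the other $P_j$, and restrict to $W_i^{M_\nu}$ on each $M_\nu$. They form a $T_M^\circ$-invariant space containing $e_i$, so $M$ is opaque. Restricting the equation for $h_i^M$ to $M_\nu$ gives $h_i^M|_{M_\nu}=\alpha_{\nu,i}h_i^{M_\nu}$.

If the image of a connected template meets $P_i$, it lies within $P_i$ and the old leads $i$. There $h_j^M=0$ for $j\ne i$, so the homomorphism contributes nothing. Every other image lies in a single $M_\nu$. ∎

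A *filtered count* is a finite sum $\Theta=\sum_Fp_F(T)\Phi_F$ over connected templates.

**Lemma B.2.** *If $M$ is $T$-opaque and its leads are longer than $r+\max_F\deg p_F$, then*
$$\langle\Theta_M;h_1,\dots,h_k\rangle=\sum_Fp_F(z)\,s_M(\Phi_F).$$

*Proof.* The matrices $T_M$ and $T_M^\circ$ differ only within the first two pairs of each lead. Hence $T_M^nh_i-z_i^nh_i$ is supported on the first $n+1$ pairs of lead $i$. A homomorphism that sends $r_i$ there stays inside lead $i$, where the factors belonging to the other roots vanish. ∎

**Lemma B.3.** *Let $M_1,\dots,M_s$ be $T$-opaque, and let $p_1,\dots,p_s\in\mathbb Q[z]$ be not all zero. There are a $T$-opaque gadget $M$ and a nonzero rational function $\rho$, independent of the count, with $s_M=\rho\sum_\nu p_\nu s_{M_\nu}$.*

*Proof.* Let $n$ bound the degrees of the $p_\nu$. For $\boldsymbol n\in\{0,\dots,n\}^k$, a *unit* of type $(\nu,\boldsymbol n,\pm)$ contains two copies of every $M_\mu$. For each $i$ it also contains a double path $y_0,\dots,y_n$, and port $i$ of all $2s$ copies is joined to $y_0$. At port 1, exactly one copy of each $M_\mu$ with $\mu\ne\nu$ is joined crossed. The two copies of $M_\nu$ are both straight at port 1 for sign $+$, and both crossed for sign $-$.

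Take finitely many units. For each $i$, join the pair $y_{n-n_i}$ of every unit to one common pair $J_i$, and attach the new lead $i$ to $J_i$. Pad all pairs $y_l$ to the same degree.

Within a unit, eliminate the copies from the equation for $h_i$. This leaves a tridiagonal system for the values at $y_0,\dots,y_n$. Its matrix is the same in every unit, because all units contain the same copies and crossing does not change their contribution to the diagonal entry at $y_0$. Its right-hand side is a fixed nonzero multiple of $h_i(J_i)$, in position $n-n_i$. By Cramer's rule,
$$h_i(y_0)=h_i(J_i)\,Q_{n_i}(z_i)/\Delta_i(z_i),$$
where $\Delta_i$ is independent of the unit. The polynomial $Q_l$ is, up to sign, a power of the off-diagonal entry times the trailing $l\times l$ minor. It has rational coefficients and degree exactly $l$. Also $h_i(J_i)\ne0$, since otherwise $h_i$ would vanish on all units and then along the lead.

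Apply Lemma B.1. The copies with $\mu\ne\nu$ cancel, so a unit contributes $\pm\prod_iQ_{n_i}(z_i)\,s_{M_\nu}$ times a common nonzero factor. These products form a basis of the polynomials of degree at most $n$ in each variable. Expand the $p_\nu$ in this basis, clear denominators, and take the corresponding numbers of units. ∎

**Lemma B.4.** *If $M$ is $T$-opaque, there is a gadget $M'$, opaque for all three operators, such that $s^T_{M'}$ is a nonzero multiple of $s^T_M$ and $s^{T'}_{M'}=0$ for $T'\ne T$.*

*Proof.* A *blocker* connects two pairs $P,Q$ through middle pairs, each joined straight to $P$ and either straight or crossed to $Q$. In the equation $(z-T)h=0$ for odd $h$, eliminate the middle pairs. The resulting coupling between $P$ and $Q$ is a nonzero constant times $\tau_T=\sum\pm g$, with minus signs for crossed pairs.

For a middle pair padded to degree $d$, the term $g$ is $1/z$, $1/(z-d)$ or $1/(d(z-1))$ for $A$, $L$ or $\widetilde L$, respectively. For an unpadded *linked* pair, whose two vertices are adjacent, it is $1/(z+1)$, $1/(z-4)$ or $1/(3z-4)$. This gives three blockers.

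| Blocks | Straight | Crossed | $\tau_A$ | $\tau_L$ | $\tau_{\widetilde L}$ |
|---|---|---|---|---|---|
| $A$ | degree 2 | degree 3 | $0$ | $\frac1{z-2}-\frac1{z-3}$ | $\frac1{6(z-1)}$ |
| $L$ | linked | degree 4 | $\frac1{z+1}-\frac1z$ | $0$ | $\frac1{3z-4}-\frac1{4z-4}$ |
| $\widetilde L$ | degree 2 | two of degree 4 | $-\frac1z$ | $\frac1{z-2}-\frac2{z-4}$ | $0$ |

Extend all leads of $M$. In the extension of lead 1, insert two $T'$-blockers for each $T'\ne T$, at mutual distances greater than $r$.

For $T$, apply Lemma B.1. If a factor $\alpha$ were zero, the zero values would propagate outward along the lead, and through each blocker because $\tau_T\ne0$. This would give $h_i=0$, which is impossible.

For $T'$, the function $h_1$ vanishes beyond the outer $T'$-blocker. Indeed, the solution on the outer side extends by zero because $\tau_{T'}=0$. When $k=2$, the function $h_2$ likewise stops at the inner $T'$-blocker. When $k\ge3$, it vanishes on the whole extension by symmetry. Thus $M'$ is $T'$-opaque, and no connected template meets the supports of both $h_1$ and $h_2$. ∎

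### B.2 Gadgets with Nonzero Response

Give a term consisting of $\Phi_F$ and a monomial filter of degree $d$ the *weight* $|V(F)|+d$ if $T\in\{A,L\}$, and $|V(F)|$ if $T=\widetilde L$. Let $X[N]$ be obtained from $X$ by replacing each vertex with $N$ nonadjacent twins.

**Lemma B.5.** *Let $X$ have no isolated vertices. Suppose that $Y_N$ has $O(N)$ vertices and contains $X[N]$ as an induced subgraph, whose vertices have uniformly $o(N)$ other neighbors. For a function $\psi$ on $X$, let $\bar\psi$ be its lift to $X[N]$, extended by zero. If all terms of $\Theta$ have weight $n$, then*
$$\langle\Theta_{Y_N};\bar\psi_1,\dots,\bar\psi_k\rangle=N^n\big(\langle\Theta_X;\psi_1,\dots,\psi_k\rangle+o(1)\big).$$

*Proof.* Put $S=T_{Y_N}/N$ for $A$ and $L$, and $S=T_{Y_N}$ for $\widetilde L$. Its operator norm is $O(1)$. The difference $S\bar\psi-\overline{T_X\psi}$ is uniformly $o(1)$ on $X[N]$. At an outside vertex with $t$ neighbors in $X[N]$, its square is $O(t/N)$, and these numbers $t$ sum to $o(N^2)$. By induction, $S^a\bar\psi-\overline{T_X^a\psi}$ has $\ell^2$-norm $o(\sqrt N)$, and hence $\ell^1$-norm $o(N)$.

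Moreover, $\|S^a\bar\psi\|_\infty=O(1)$. For $A$ and $L$ this holds because degrees are $O(N)$. For $\widetilde L$, write $I-\widetilde L=D^{1/2}(D^{-1}A)D^{-1/2}$. The middle factor has row sums at most one, and degrees on $X[N]$ are of order $N$.

A connected $F$ has $O(N^{|V(F)|-1})$ homomorphisms with the image of one vertex prescribed. Replacing each $S^{a_i}\bar\psi_i$ by $\overline{T_X^{a_i}\psi_i}$ therefore changes the sum by $o(N^{|V(F)|})$. So does discarding the homomorphisms that then leave $X[N]$, since they use an outgoing edge. The remaining sum is $N^{|V(F)|}$ times the corresponding sum on $X$. ∎

**Square degrees.** If such a $\Theta$ is nonzero on $X$, we may assume that all degrees of $X$ are positive squares. To see this, start with $X[w^2]$. For each $x$, add $O(w)$ vertices adjacent exactly to the twins of $x$, so as to round their degree up to a square. The new vertices have degree $w^2$. By Lemma B.5, $\Theta$ remains nonzero for large $w$.

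**Cells.** Let $X$ have positive square degrees. Put $\mu(x)=d_X(x)$ if $T=\widetilde L$, and $\mu(x)=1$ otherwise. Let $\psi_1,\dots,\psi_k$ be integer functions on $X$, and fix an integer $\kappa>\max_i\|\psi_i\|_\infty$.

The *cell* consists of a copy of $X[N]$ for each $a\in\Gamma$, and of pairs $J_i=(J_{i,0},J_{i,1})$ carrying the leads. Each twin of $x$ in copy $a$ is connected to $J_{i,b}$ by
$$\kappa\mu(x)+(-1)^{b+a_i}\sqrt{\mu(x)}\,\psi_i(x)$$
paths of length two, called *wires*. The group $\Gamma$ translates the copies and permutes the wires accordingly.

For $\widetilde L$, take $N+2k\kappa$ to be twice a square, and pad each $J_i$ up to the next degree that is twice a square. Every degree is then twice a square. Thus, for all three operators, the cell is *rational*, meaning that $T_M^\circ$ has rational entries.

Let $\hat\psi_i$ equal $(-1)^{a_i}\psi_i(x)$ on the twins of $x$ in copy $a$, and zero elsewhere. Start from $e_i$, repeatedly apply $T_M^\circ$, and subtract vectors already obtained. This produces the odd indicators of the pairs of lead $i$, then that of $J_i$, then the signed indicator $\omega_i$ of the midpoints of its wires, and finally $\hat\psi_i$. Hence $\hat\psi_i\in W_i$. Since $\prod_i(-1)^{a_i}=1$ on $\Gamma$, Lemma B.5 gives, for $\Theta$ of weight $n$,
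$$\langle\Theta_M;\hat\psi_1,\dots,\hat\psi_k\rangle=|\Gamma|N^n\big(\langle\Theta_X;\psi_1,\dots,\psi_k\rangle+o(1)\big).\tag{2}$$

**Lemma B.6.** *Suppose that the filter $z_1-z_2$ does not annihilate the filtered count $\Theta$. Then there are rational $T$-opaque gadgets, with arbitrarily long leads, for which $\langle\Theta_M;h_1,\dots,h_k\rangle\ne0$.*

*Proof.* Split $\Theta$ by weight, and let $\Theta_n$ be the highest part not annihilated by $z_1-z_2$. Write $\Theta'$ for its image under this filter. By Lemma B.2, all higher parts vanish on $W_1\times\dots\times W_k$ in every opaque gadget with long leads.

Choose $X$ and $\boldsymbol x$ with $\Theta'(X,\boldsymbol x)\ne0$. Since the templates are connected, we may take $X$ connected. It is not a single vertex, on which $z_1-z_2$ acts as zero. We may therefore assume that it has positive square degrees, so that $T_X$ is rational. Form the cell on $X\sqcup X$ from integer multiples of
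$$\psi_1=(T_X\delta_{x_1},\delta_{x_1}),\qquad\psi_2=(\delta_{x_2},-T_X\delta_{x_2}),\qquad\psi_i=(\delta_{x_i},\delta_{x_i})\quad(i\ge3).$$
The pairing of these functions with $\Theta_n$ is $\Theta'(X,\boldsymbol x)$. By (2), this term dominates all lower weights for large $N$.

It remains to prove opacity when $k=2$. Since $T_X$ is symmetric, every $\psi$ in the span of the vectors $T_{X\sqcup X}^a\psi_1$ is orthogonal to $\psi_2$. For such $\psi$, define $\hat\psi$ as above, noting that $a_1=a_2$. Let $\hat\psi^{(i)}$ take the value $\hat\psi(v)/\sqrt{\mu(x)}$ on the midpoint of each wire from a twin $v$ of $x$ to $J_i$.

Consider the span of all $\hat\psi,\hat\psi^{(1)},\hat\psi^{(2)}$, of $\omega_1$, and of the odd functions on $J_1$ and lead 1. The operator $T_M^\circ$ maps $\hat\psi$ to a combination of $\widehat{T\psi},\hat\psi,\hat\psi^{(1)},\hat\psi^{(2)}$. It maps $\hat\psi^{(i)}$ to a combination of itself, $\hat\psi$, and the odd indicator of $J_i$. The last coefficient is proportional to $\langle\psi,\psi_i\rangle$, which vanishes for $i=2$. So the span is invariant, contains $e_1$, and vanishes at port 2. By symmetry of $T_M^\circ$, the space $W_2$ also vanishes at port 1. ∎

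**Proposition B.7.** *If $\Phi$ is not $T$-dependent on $\mathcal E$, there is a gadget $M$, opaque for all three operators, with $s_M^T(\Phi^c)\ne0$ and $s_M^{T'}(\Psi^c)=0$ for every $T'$ and every $\Psi\in\mathcal E_{T'}$.*

*Proof.* Consider the vectors $\big((s_M(\Psi^c))_{\Psi\in\mathcal E_T},\,s_M(\Phi^c)\big)$ of all rational $T$-opaque gadgets. Their entries lie in $\mathbb Q(z)$.

Suppose that their span omits $(0,\dots,0,1)$. A separating linear functional then gives polynomials $q\ne0$ and $p_\Psi$ with $q\,s_M(\Phi^c)=\sum p_\Psi s_M(\Psi^c)$ for all these gadgets. By Lemmas B.2 and B.6, the filter $z_1-z_2$ annihilates $q(T)\Phi^c-\sum p_\Psi(T)\Psi^c$. This is a relation of the form (1), contrary to the hypothesis.

Hence the span contains $(0,\dots,0,1)$. Clear denominators, realize the combination by Lemma B.3, and apply Lemma B.4. ∎

### B.3 The Separating Graphs

Fix a gadget $M$ and an integer $m\ge\max(5,k+1)$ exceeding its maximum degree. Let $H\subset\mathbb F_2^m$ be the even-weight subspace, and let $\mathbf 1_j$ be the $j$th unit vector. For $\varepsilon\in\mathbb F_2^m$, define $G_\varepsilon$ as follows.

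- Take copies $M_1,\dots,M_m$ of $M$. For each $i\in[k]$, take an independent set $H\times[i]$, called *hub $i$*.
- For each $(i,j)$, take a *cable* consisting of two paths, numbered $0$ and $1$, with $r+1$ vertices each.
- Join the first vertex of path $b$ to all vertices $(u,\cdot)$ of hub $i$ with $u_j=b$.
- Join its last vertex to $c_{i,b}\in M_j$ if $i\ne1$, and to $c_{1,b+\varepsilon_j}\in M_j$ if $i=1$.

These graphs are connected and share one vertex set. *Zone $i$* consists of hub $i$ and its cables.

For $t=(t_1,\dots,t_k)\in H^k$, define a permutation $g_t$. It translates hub $i$ by $t_i$ and exchanges the paths of cable $(i,j)$ when $t_{ij}=1$. On $M_j$ it acts by the unique $a\in\Gamma$ with $a_i=t_{ij}$ for $i\ge2$. Checking the edges at the ports shows that
$$g_t:G_\varepsilon\longrightarrow G_{\varepsilon+t_1+\dots+t_k}\quad\text{is an isomorphism.}\tag{3}$$
Let $\eta_j^{(i)}$ be the function $(-1)^{u_j}$ on hub $i$, extended by zero.

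**Lemma B.8.** *The graphs $G_\varepsilon$ are cospectral for each standard operator.*

*Proof.* Let $Z$ be spanned by $\eta_j^{(1)}$ and the odd functions on cable $(1,j)$. Remove from the operator the entries of the two edges between this cable and $M_j$. The remaining matrix preserves $Z$, because $\eta_j^{(1)}$ sums to zero on each set $\{u_{j'}=b\}$ with $j'\ne j$. It therefore commutes with the reflection that negates $Z$. This reflection exchanges the last two vertices of the cable and fixes $M_j$. Hence it conjugates the operator of $G_\varepsilon$ to that of $G_{\varepsilon+\mathbf 1_j}$. ∎

**Lemma B.9.** *Let $M$ be $T$-opaque. At tuples outside $M_j$, the following agree in $G=G_\varepsilon$ and $G'=G_{\varepsilon+\mathbf 1_j}$:*

*(i) $\mathcal P^T$;*

*(ii) $\mathrm{Spec}^T_{\Phi_F}$, for templates with fewer than $k$ roots;*

*(iii) $\mathrm{Spec}^T_\Psi$, provided that $s_M^T$ vanishes on every argument permutation of $\Psi^c$.*

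*Proof.* Let $O$ be the set of vertices outside $M_j$, and let $E$ be the space of $\Gamma$-invariant functions on $M_j$. Both $T_G$ and $T_{G'}$ preserve the orthogonal sum
$$\mathcal W=\mathbb R^O\oplus E\oplus W_1\oplus\dots\oplus W_k.$$
Let $S$ negate $W_1$ and fix the other summands. It exchanges $\delta_{c_{1,0}}$ with $\delta_{c_{1,1}}$, fixes the other terminals, and commutes with $T_M^\circ$. Thus $ST_G=T_{G'}S$ on $\mathcal W$, and $T_{G'}^a\delta_v=ST_G^a\delta_v$ for $v\in O$. With Lemma B.8, this proves (i).

For a connected template $F$, we compare the sum $\sum_{\varphi:F\to G}\prod_lf_l(\varphi(r_l))$ with the corresponding sum for $G'$ and the functions $Sf_l$. By multilinearity, we may assume that each $f_l$ lies in one summand of $\mathcal W$.

Let $V_0$ consist of $O$ and the leads of $M_j$. Exchanging the two paths of lead 1 is an isomorphism $\pi:G[V_0]\to G'[V_0]$. By opacity, $Sf=f\circ\pi$ on $V_0$. Homomorphisms into $V_0$ therefore contribute equally.

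All other homomorphisms lie inside $M_j$, and they form the same $\Gamma$-invariant set in both graphs. Let $n_i$ be the number of factors in $W_i$. Averaging over $\Gamma$ shows that their contribution vanishes unless all $n_i$ have the same parity. If all are even, $S$ does not change it. If all are odd, there are $k$ roots and exactly one factor in each $W_i$. In that case homomorphisms inside a lead contribute zero, so we may sum over all homomorphisms into $M_j$. Under the hypothesis of (iii), these sums cancel over the templates of $\Psi^c$.

Finally, a monomial response of a disconnected template is the product of the responses of its components, each of which has fewer than $k$ roots. This proves (ii) and (iii). ∎

**Lemma B.10.** *Suppose that, for all $\varepsilon$ and $j$, the $k$-RGI $\Lambda$ agrees in $G_\varepsilon$ and $G_{\varepsilon+\mathbf 1_j}$ at tuples of distance greater than $R$ from $M_j$. Then $\mathrm{Aug}(\Lambda)$ does not distinguish $G_0$ from $G_{\mathbf 1_1}$.*

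*Proof.* Let $B_j$ be the set of vertices within distance $R$ of $M_j$. These sets are disjoint, independent of $\varepsilon$, and preserved by every $g_t$. We show by induction on the round that a $(k-1)$-tuple $\boldsymbol v$ avoiding $B_j$ has the same color in $G_\varepsilon$ and $G_{\varepsilon+\mathbf 1_j}$. Lemma B.8 gives the initial case.

Messages from $w\notin B_j$ agree by induction and the hypothesis. For the others, choose a zone $i$ and a set $B_{j'}$ with $j'\ne j$, both avoided by $\boldsymbol v$. Let $g=g_t$, where $t_i=\mathbf 1_j+\mathbf 1_{j'}$ and the other entries of $t$ are zero. Then $g$ fixes $\boldsymbol v$ and maps $G_{\varepsilon+\mathbf 1_j}$ to $G_{\varepsilon+\mathbf 1_{j'}}$. For $w\in B_j$, the tuple $(\boldsymbol v,g(w))$ avoids $B_{j'}$. Hence the message of $w$ in $G_{\varepsilon+\mathbf 1_j}$ equals that of $g(w)$ in $G_\varepsilon$. Since $g$ permutes $B_j$, the induction is complete.

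Now group the tuples according to the sets $B_j$ that they meet. Each group avoids some $B_{j'}$. By (3), it has the same color multiset in $G_{\mathbf 1_1}$ as in $G_{\mathbf 1_{j'}}$, and hence as in $G_0$. ∎

**Lemma B.11.** *Suppose that $M$ is $T$-opaque with $s_M^T(\Phi^c)\ne0$, or that $M$ is a cell with $\langle\Phi^c_M;\hat\psi_1,\dots,\hat\psi_k\rangle\ne0$. Then $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)$ distinguishes $G_0$ from $G_{\mathbf 1_1}$ in three rounds.*

*Proof.* The span of the vectors $T_{G_0}^a\eta_1^{(i)}$ contains the odd functions on cable $(i,1)$, and then $e_i$ on $M_1$. Continuing inward, it contains $W_i$ in the first case and $\hat\psi_i$ in the second. Homomorphisms that leave $M_1$ contribute nothing to the pairings in the hypothesis. Hence there are exponents $a_i$ for which
$$c_j(\varepsilon):=\langle\Phi^c_{G_\varepsilon};T^{a_1}\eta_j^{(1)},\dots,T^{a_k}\eta_j^{(k)}\rangle$$
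satisfies $c_1(0)\ne0$.

The vectors in this expression lie in the invariant space spanned by $\eta_j^{(1)},\dots,\eta_j^{(k)}$, the odd functions on the cables to $M_j$, and the functions on $M_j$ that transform by a coordinate character of $\Gamma$. They therefore depend only on $\varepsilon_j$, and no connected template rooted in their supports reaches another gadget. So $c_j(\varepsilon)$ depends only on $\varepsilon_j$. Applying (3) with $t=(\mathbf 1_j+\mathbf 1_{j'},0,\dots,0)$ shows that changing $\varepsilon_j$ reverses its sign. By symmetry among the copies, $c_j(\varepsilon)=(-1)^{\varepsilon_j}c_1(0)$.

Let $Y_\varepsilon(u_1,\dots,u_k)$ be the response of $\Phi$ to $\prod_iz_i^{a_i}$ at a tuple whose $i$th entry is a vertex $(u_i,\cdot)$ of hub $i$. By (3), it depends only on $u=\sum_iu_i$. Disconnected templates contribute a constant, because automorphisms act transitively on choices of vertices from any $k-1$ hubs.

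Expand $Y_\varepsilon$ in the characters of $H$. A character other than $1$ and the $(-1)^{u_j}$, placed on a hub, is an eigenvector of $T$. Its coefficient vanishes because no connected template meets two hubs. Therefore
$$Y_\varepsilon=b_\varepsilon+c\sum_{j=1}^m(-1)^{\varepsilon_j+u_j},$$
where $b_\varepsilon$ is the mean of $Y_\varepsilon$, and $c\ne0$ is independent of $\varepsilon$. The centered value $cm$ occurs exactly when $\varepsilon\in H$. So the multisets of values of $Y_0$ and $Y_{\mathbf 1_1}$ differ.

The vertices of hub $i$ are exactly those of degree $m$ whose neighbors have degree $i2^{m-2}+1$. Two rounds identify them, and the third recovers the multiset of values. ∎

### B.4 Proofs of the Main Results

*Proof of Theorem 4.3.* (a)⇒(b). Take $R$ larger than $\deg q$ plus the size of every template of $\Phi$ and $\mathcal E$. Item 2 of Definition 4.1 gives the eigenvalues. Item 3 gives all responses of disconnected templates, so item 1 gives all responses of each $\Psi^c$.

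Divide an arbitrary monomial by $q$ with respect to a monomial order, writing it as $bq+\rho$. By (1), the response of $\Phi^c$ to $bq$ is determined. Each monomial $\prod_lz_l^{a_l}$ of $\rho$ has some exponent $a_i<\deg q$. For a connected template $F$, its response at $\boldsymbol v$ is
$$\sum_{\varphi:F\to G}\prod_lT_G^{a_l}(v_l,\varphi(r_l)).$$
In a nonzero term, $\varphi(r_i)$ is within distance $a_i$ of $v_i$, so the image of $\varphi$ lies in $U$. The sum is therefore determined by $G[U]$ and $\mathcal P^T$.

(b)⇒(c) follows by induction on the rounds.

If (a) fails, fix $R$ and take the gadget of Proposition B.7. By Lemma B.9, applied to all three operators, $\mathrm{Loc}_R(\mathcal E)$ satisfies the hypothesis of Lemma B.10. Lemmas B.8, B.10 and B.11 show that $G_0$ and $G_{\mathbf 1_1}$ have the stated properties. Thus (c) fails. ∎

*Proof of Theorem 4.4.* (i) The terms of $\Phi^c$ with the most vertices form a nonzero count. It is nonzero at some $(X,\boldsymbol x)$, where $X$ has no isolated vertices. For the one-vertex template we can take $X=K_2$, and otherwise we restrict to the component containing $\boldsymbol x$. We may assume that $X$ has square degrees.

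Take the cell with $\psi_i=\delta_{x_i}$. By (2), Lemma B.11 applies for large $N$. Every local $\Lambda$ of radius $R$ satisfies the hypothesis of Lemma B.10. For the last assertion, note that $\Phi$ is local and is recovered by the constant filter.

(ii) Every component of a template of $\Phi$ has fewer than $k$ roots. Let $\Lambda$ collect the counts of these components, with their roots read from the first $k-1$ positions in every possible way. After one round, the color of a tuple determines these counts and the degrees of its entries. Each further round allows one application of $T$ in any coordinate. The stable colors therefore determine all responses of the components.

A response of $\Phi$ at $(\boldsymbol v,w)$ is a polynomial in such responses, each evaluated within $\boldsymbol v$ or within some $\boldsymbol v^{i\leftarrow w}$. Thus the stable color of $\boldsymbol v$ and the message of $w$ determine $\mathrm{Spec}^T_\Phi(G,\boldsymbol v,w)$. By induction, the stable coloring refines every round of $\mathrm{Aug}(\mathrm{Spec}^T_\Phi)$. ∎

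*Proof of Corollary 4.5.* (i) The identity and adjacency signals are atomic-type indicators. Since spectralizing the identity gives $\mathcal P^T$, we have SI 1-WL $\preceq$ Spec 1-WL.

For strictness, attach leads 1 and 2 to the pairs $P$ and $Q$ of the $T$-blocker. This is a $T$-opaque gadget.

For $L$, the space $W_1$ contains the odd function with values $(1,1)$ on the straight and crossed middle pairs, and $W_2$ contains the one with values $(1,-1)$. Their pairing through $A$ is $-2$.

For $\widetilde L$, the space $W_1$ contains the odd function with values $(1/\sqrt2,1/2,1/2)$ on the middle pairs, and $W_2$ contains the odd indicator of $Q$. Their pairing through $A$ is $\sqrt2-2$.

In both cases $s_M^T(A)\ne0$, and Lemmas B.9–B.11 give the separation.

(ii) Put $k=d+1\ge3$ and let $\Phi=\mathbf 1[v_1=\dots=v_k]$, an atomic-type indicator. The cells in the proof of Theorem 4.4 are opaque and have nonzero response, with leads of any length. By Lemma B.2, no nonzero polynomial filter annihilates $\Phi$. Apply Theorem 4.3 to the scheme of all atomic-type indicators with the other two operators, for which $\mathcal E_T=\varnothing$. ∎

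## C Proofs for Section 5

*Proof of Proposition 5.1.* For $T=A$, the filter $z_i$ lengthens arm $i$ by one edge. Two available shortenings commute, unless $k=2$ and the template is a single edge between the roots. Hence every connected template arises from a unique core with unique arm lengths, except for the paths between the roots when $k=2$. These paths give the powers of $A$. The expansion now follows from the linear independence of the $\Phi_F$.

For $T=L$, the filter $z_i$ attaches a rootless leaf at $r_i$ and subtracts the template with arm $i$ lengthened. Applying a monomial to a proper core $C$ therefore gives, up to sign, the same template as for $A$, plus templates of the same size that contain an added rootless leaf.

In each of the latter, shorten every arm back to its last added leaf, or back to $C$ if there is none. The result is a core. Indeed, a root on a new vertex has degree at least two. A root that returns to $C$ does not become a lone leaf, since every root that originally shared its vertex is either still there or has left an arm there. This core is larger than $C$. Similarly, for $k=2$, $L^n$ is $\pm A^n$ plus templates of the same size with proper cores. The change of basis is thus triangular, with diagonal entries $\pm1$, on the finitely many templates of each size. This proves existence, uniqueness and computability.

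The map $\sigma_T$ is $\mathbb Q[z]$-linear on connected counts. Its kernel is zero for $k\ge3$. For $k=2$ its kernel consists of the polynomials in $T$, which $z_1-z_2$ annihilates. Clearing denominators gives the criterion for (1). ∎

*Proof of Corollary 5.3.* If $\Phi^c$ is a polynomial in $T$, then $\mathcal P^T$ determines its responses, and the argument for Theorem 4.4(ii) handles $\Phi-\Phi^c$. Otherwise $\sigma_T(\Phi)\ne0$, and Theorem 4.3 applies with $\mathcal E=\varnothing$. ∎

*Proof of Corollary 5.4.* If every core in $\mathcal F$ belongs to $\mathcal F'$, then each count from $\mathcal F$ is a monomial filtering of a count from $\mathcal F'$. So $\mathrm{Spec}_{\mathcal F'}$ determines $\mathrm{Spec}_{\mathcal F}$.

Otherwise, some proper core $C\in\mathcal F$ is not the core of any member of $\mathcal F'$. Its coordinate is nonzero in $\sigma_A(\Phi_C)$ and zero for all members of $\mathcal F'$, so Theorem 4.3 gives a separating pair.

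Finally, $K_s$ with all roots at one vertex is a proper core for every $s\ge2$. This proves that the hierarchy is strict. The vectors $\sigma_A(\Psi)$ of any scheme involve only finitely many cores, so some such $K_s$ is $A$-independent of it. Theorem 4.3 then gives the last assertion. ∎
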